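# Tight Bounds on Randomized Online Checkpointing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online checkpointing algorithm keeps $k$ saved states of a running computation, and can only replace a saved state by the current one. Rolling back from time $T$ to an earlier time $x$ costs the distance from $x$ to the preceding checkpoint. Bar-On et al. proved that, as $k\to\infty$, the best cost a deterministic algorithm can guarantee is $(\ln 4+o(1))T/k\approx1.386\,T/k$.

We determine how far randomization can improve this constant. If $x$ and $T$ are chosen independently of the algorithm's coins, the best guarantee on the expected cost is $(Q_1+o(1))T/k$, where
$$Q_1=\Big(\int_2^4\frac{dt}{\ln t}\Big)^{-1}\approx0.5202 .$$
More generally, for every fixed $p>0$ we find the exact asymptotic constant $Q_p$ for the $L^p$ norm of the cost. These constants tend to $\ln4$ as $p\to\infty$.

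We also find the asymptotic constant for the expected cost under two other ways of choosing $x$, with $T$ still fixed in advance. If $x$ may depend on the stored checkpoints, it remains $\ln 4$. If $x$ is uniformly random, it is approximately $0.5177$, and deterministic algorithms attain it.

## 1 Introduction and Notation

To revisit an earlier moment of an irreversible computation, one restarts it from a saved state. With room for only $k$ states, and with no knowledge of how long the computation will run, one must keep deciding which old state to give up. A deterministic rule always has a longest gap in a known place, and the worst request is at the end of that gap. A randomized rule can hide both the position and the length of the gap around any given point. This paper determines how much that is worth.

A deterministic *$k$-checkpoint algorithm* is described by its *snapshots* $S(T)\subset(0,T]$ for $T>0$. They satisfy $|S(T)|\le k$, and since a discarded state cannot be recovered,
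$$S(T')\cap(0,T]\subseteq S(T)\qquad\text{for }T\le T'.\tag{1}$$
The snapshot changes finitely many times in any bounded period, and $S(T)$ is taken after any change made at time $T$. The initial state is available for free, so the *cost* of rolling back from $T$ to a *target* $x\in[0,T]$ is
$$d(x,T)=x-\max\{y\in S(T)\cup\{0\}:y\le x\}.$$
Thus $D(T)=\sup_x d(x,T)$ is the length of the longest subinterval into which $S(T)$ cuts $[0,T]$. The algorithm is *$q$-efficient* if $D(T)\le qT/(k+1)$ for all $T\ge1$. The starting time $1$ is only a choice of scale. We write $q_k$ for the best achievable $q$.

A *randomized* algorithm is a probability distribution over deterministic ones, with the usual measurability assumptions. In particular, every run respects the memory bound. For $p>0$, we call it *$q$-efficient in $L^p$* if
$$\big(\mathbb E\,d(x,T)^p\big)^{1/p}\le \frac{qT}{k+1}\qquad\text{for all }T\ge1\text{ and }0\le x\le T.$$
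Let $q_{k,p}$ be the infimum of the achievable $q$. This is the standard oblivious adversary, who chooses the worst $x$ and $T$ knowing the algorithm but not its coins. For a deterministic algorithm, the definition coincides with the previous one for every $p$.

The deterministic problem was posed by Ahlroth, Pottonen and Schumacher [1], who showed that $q_k\le2$. Bringmann, Doerr, Neumann and Sliacan [4] proved $2-\ln2-o(1)\le q_k\le1.59+o(1)$, as well as $q_k\le\ln4+o(1)$ when $k$ is a power of two. Bar-On, Dinur, Dunkelman, Hod, Keller, Ronen and Shamir [2] closed the gap by proving $q_k\to\ln4$. The earlier work of Bern et al. [3] studies competitive ratios over sequences of requests, which is a different objective. We know of no earlier determination of the randomized constant in the present model.

Our main result (Theorems 3.1 and 4.4) is that for every fixed $p>0$,
$$\lim_{k\to\infty}q_{k,p}=Q_p:=\left(\frac{p(p+1)}{2^p-1}\int_1^2\frac{s^{p-1}}{(\ln 2s)^p}\,ds\right)^{-1/p}.\tag{2}$$
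For example, $Q_1=1/\int_2^4dt/\ln t\approx0.5202$ and $Q_2\approx0.612$. Every $Q_p$ is smaller than $\ln4$, and $Q_p\to\ln4$ as $p\to\infty$. So the constant of [2] is the limiting case of (2).

If $T$ were known in advance, the asymptotic constants would be $1$ for deterministic algorithms and $1/2$ for the expected cost of randomized ones. Randomization therefore reduces the price of not knowing $T$ from about 39% to about 4%. Little is lost in the worst case, since every run of our algorithm is $(4/e+o(1))$-efficient, where $4/e\approx1.472$.

We also treat a stronger and a weaker way to choose the target (Theorems 5.2 and 5.3). The table gives the optimal asymptotic constants for the expected cost, with $T$ fixed in advance.

| Choice of the target | Deterministic | Randomized |
|---|---|---|
| Worst case, after seeing $S(T)$ | $\ln 4$ [2] | $\ln4$ |
| Worst case, without seeing the coins | $\ln 4$ [2] | $Q_1\approx0.5202$ |
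| Uniform in $[0,T]$ | $\approx0.5177$ | $\approx0.5177$ |

Our algorithm repeatedly discards every second point of a grid, as do the algorithms of [1, 2, 4]. Giving a geometric strategy a random phase is also a classical idea; see, e.g., [5]. Our lower bounds average over a fixed measure on requests, in the manner of Yao [6]. The new ingredients are the optimal nonuniform law of the phase, the matching measure on requests, and a lemma which reduces arbitrary deletion orders to merges of two equal subintervals.

Section 2 collects preliminary facts. Section 3 gives the algorithm, and Section 4 proves the matching lower bound. Section 5 deals with the other two choices of target, and Section 6 lists open problems.

## 2 Basic Observations

In [2, 4] a checkpoint is discarded only when a new one is created. This makes no difference: an algorithm in our sense can postpone each deletion until the memory is needed, and extra checkpoints never increase a cost.

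**Property 1.** *If a grid of spacing $\ell$ on the real line is shifted uniformly at random, then the distance from a fixed point to the preceding grid point has $p$-th moment $\ell^p/(p+1)$. If an interval of length $\ell$ in $[0,T]$ has no point of $S(T)$ in its interior, then the integral of $d(x,T)^p$ over it is at least $\ell^{p+1}/(p+1)$.*

*Proof.* Both statements follow from $\int_0^\ell t^p\,dt=\ell^{p+1}/(p+1)$. ∎

*Remark.* For $p=1$ and known $T$, a shifted grid has expected cost at most $T/(2k)$. Every snapshot has cost at least $T/(2k+2)$ on average over $x$. This gives the offline constant $1/2$.

From now on $r=p+1$, and implied constants may depend on $p$. Let $a(u)$ be the piecewise linear interpolation of $2^u$ between the nonnegative integers:
$$a(j+\theta)=2^j(1+\theta)\qquad(j=0,1,\dots;\ 0\le\theta\le1).$$
It is increasing, and maximizing $(1+\theta)2^{-\theta}$ shows that
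$$2^u\le a(u)\le\frac{2}{e\ln2}\,2^u.\tag{3}$$
Define
$$f(u)=\Big(\frac{2^u}{a(u)}\Big)^p,\qquad F=\int_0^1f(u)\,du,\qquad J=\frac{F\ln2}{2^p-1}.$$
The function $f$ has period $1$.

**Property 2.** *We have*
$$\Big(\frac{\ln2}{Q_p}\Big)^p=prJ\qquad\text{and}\qquad\int_0^\infty\frac{2^{pu}}{a(u)^r}\,du=(2^r-2)J .$$
*Moreover, $Q_p<\ln4$, and $Q_p\to\ln4$ as $p\to\infty$.*

*Proof.* The first identity is the substitution $s=2^u$ in (2). On $[0,1]$ we have $f'=pf\cdot(\ln2-1/(1+u))$ and $f(0)=f(1)$. Hence $\int_0^1f(u)/(1+u)\,du=F\ln2$. The integral in the second identity is therefore $\sum_{j\ge0}2^{-j}F\ln2=(2^r-2)J$.

Finally, $2^{p(u-1)}\le f(u)\le1$ on $[0,1]$, which gives $r2^{-p}\le prJ\le pr\ln2/(2^p-1)$. Taking $p$-th roots proves the last two claims. ∎

## 3 Asymptotically Optimal Upper Bounds

### 3.1 A staggered doubling algorithm

The algorithm cuts time into short blocks and lays a grid in each. A block loses every second grid point each time $T$ doubles, and its *phase* determines when this happens. Each phase is random, which controls the cost. The phases of consecutive blocks are staggered, which controls the memory in every run.

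The algorithm $\mathrm{Staggered}(b,h)$ has parameters $0<b<1$ and an integer $h\ge1$. Put
$$n=h^2,\qquad\beta=\frac{b\ln2}{Q_p},\qquad A_i=2^{i/n},\qquad B_i=[A_i,A_{i+1})\quad(i\in\mathbb Z).$$
It draws two independent numbers: $\xi$ uniform in $[0,1)$, and $\sigma$ uniform in $[0,2^N)$, where $N=\lceil\log_2(4/b)\rceil$. The phase $\theta_i\in[0,1)$ of block $B_i$ is defined by
$$\frac1F\int_0^{\theta_i}f(u)\,du=\Big(\xi+\frac ih\Big)\bmod1 .$$
Each $\theta_i$ thus has density $f/F$.

Block $B_i$ is *active* at time $T$ if $A_i\le T<A_{i+1}/b$, and it is *retired* afterwards. Its *age* is $u_i=\log_2(T/A_i)$. Its *level* is $j_i=j(u_i,\theta_i)$, where
$$j(u,\theta)=\lfloor u-\theta\rfloor+1 .$$
An active block has $0\le j_i\le N$. For $T\ge1$, the snapshot $S(T)$ consists of the following points for each active block:

- its left endpoint $A_i$;
- the points of $B_i\cap(0,T]$ on the grid $\beta A_i(1+\theta_i)\,(\sigma+2^{j_i}\mathbb Z)$.

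For $T<1$ put $S(T)=S(1)\cap(0,T]$. Levels only increase, and the grids of a block are nested, so (1) holds.

### 3.2 Analyzing the algorithm

**Theorem 3.1.** *Fix $p>0$. For all sufficiently large $k$, there is a randomized $k$-checkpoint algorithm that is $q$-efficient in $L^p$ with*
$$q=Q_p+O\big((\log k/k)^{1/3}\big).$$
*Each of its runs is a $(4/e+o(1))$-efficient deterministic algorithm.*

The theorem follows from two propositions.

**Proposition 3.2.** *For $T\ge1$ and $0\le x\le T$, the algorithm $\mathrm{Staggered}(b,h)$ satisfies $\mathbb E\,d(x,T)^p\le(bT)^p$. In every run, $d(x,T)\le(4/e)\,bT/Q_p$.*

**Proposition 3.3.** *In every run of $\mathrm{Staggered}(b,h)$ and at every time,*
$$|S(T)|\le\frac{2^{1/n}-1}{\beta}\,(n+9h)+2n\log_2(1/b)+4 .$$

*Proof of Theorem 3.1.* Take $h=\lceil(k/\ln k)^{1/3}\rceil$ and $b=(1+C/h)Q_p/k$ for a constant $C>0$. Since $h^2\log k=O(k/h)$, Proposition 3.3 gives
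$$|S(T)|\le k\,\frac{1+O(1/h)}{1+C/h}+O(k/h),$$
with implied constants independent of $C$. This is at most $k$ if $C$ is large enough and $k$ is large. Proposition 3.2 gives both efficiency claims. ∎

*Proof of Proposition 3.2.* The case $x=0$ is trivial, so let $x\in B_i$. If $B_i$ is retired, then $d(x,T)\le x\le bT$. This proves both claims, because $Q_p<\ln4<4/e$.

Otherwise $B_i$ is active. Write $u=u_i$ and $v=\theta_i+j_i$, so that its grid has spacing $\beta A_i\,a(v)$. The grid point preceding $x$ is either stored or lies before the stored point $A_i$. Hence $d(x,T)$ is at most the distance to that grid point.

The number $v$ is the unique element of $(u,u+1]$ congruent to $\theta_i$ modulo $1$. By periodicity, it has density $f/F$ on that interval. Given $\xi$, the grid is uniformly shifted, since $j_i\le N$. Properties 1 and 2 now give
$$\mathbb E\,d(x,T)^p\le\frac{(\beta A_i)^p}{rF}\int_u^{u+1}a(v)^pf(v)\,dv=\frac{(\beta A_i)^p}{rF}\int_u^{u+1}2^{pv}\,dv=\frac{(\beta T)^p}{prJ}=(bT)^p .$$
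By (3) and $v\le u+1$, the spacing never exceeds $4\beta T/(e\ln2)=(4/e)\,bT/Q_p$. ∎

*Proof of Proposition 3.3.* We may assume $T\ge1$. Let $g(u,\theta)=2^{-j(u,\theta)}/(1+\theta)$. An active block holds at most $(2^{1/n}-1)g(u_i,\theta_i)/\beta+2$ checkpoints, and at most $n\log_2(1/b)+2$ blocks are active. It thus suffices to prove
$$\sum_{i:\,A_i\le T}g(u_i,\theta_i)\le n+9h.\tag{4}$$

The function $g$ is nonincreasing in $u$, and for every phase,
$$\int_0^\infty g(u,\theta)\,du=\frac{\theta+\frac12+\frac14+\cdots}{1+\theta}=1 .$$
So its mean $\bar g(u)=F^{-1}\int_0^1g(u,\theta)f(\theta)\,d\theta$ is nonincreasing and has integral $1$. For fixed $u$, the function $g(u,\cdot)$ consists of at most two monotone pieces, and by (3) its values lie in $(0,2^{-u}]$. Its total variation is therefore at most $3\cdot2^{-u}$.

Starting with the block containing $T$ and going backwards, arrange the blocks in groups of $h$, numbered $t=0,1,\dots$. All ages in group $t$ are at least $th/n=t/h$. Within a group, the numbers $(\xi+i/h)\bmod1$ fall one in each interval $[l/h,(l+1)/h)$. So the phases fall one in each of $h$ consecutive intervals of equal probability. On each such interval, a value of $g(t/h,\cdot)$ exceeds its conditional mean by at most its oscillation there. Group $t$ thus contributes at most
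$$h\,\bar g(t/h)+3\cdot2^{-t/h}.$$
Summing over $t$ and comparing with integrals gives at most $h+h^2+3(1+h/\ln2)\le n+9h$. This proves (4). ∎

## 4 Asymptotically Optimal Lower Bounds

A general algorithm can place checkpoints irregularly and remove them in any order. We first bound a weighted sum of memory and rollback cost within one interval, for all such choices. We then choose the weights, and finally sum over blocks.

### 4.1 Deletion schedules and certificates

Fix $r>1$ and a positive integrable *weight* $m$ on $[0,\infty)$. Write $M(u)=\int_u^\infty m(s)\,ds$.

**Definition.** A *deletion schedule* on an interval of length $L$ is a finite set of interior points, each with a finite *lifetime* $u_y\ge0$. At age $u$, the points with $u_y>u$ cut the interval into pieces of lengths $\ell_1(u),\ell_2(u),\dots$. The *charge* of the schedule is
$$\sum_yu_y+\int_0^\infty m(u)\sum_j\ell_j(u)^r\,du .$$

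**Definition.** A pair $(\lambda,W)$, with $\lambda>0$ and $W:[0,\infty)\to\mathbb R$, is a *certificate* for $m$ if the functions $P_u(L)=W(L)+M(u)L^r$ satisfy the following conditions.

- (a) $P_0(L)\ge\lambda L$ for all $L\ge0$.
- (b) For each $u\ge0$ there is $L_u$ such that $P_u$ is concave on $[0,L_u]$ and convex on $[L_u,\infty)$.
- (c) $2P_u(y)-P_u(2y)\le u$ for all $u,y\ge0$.

Condition (c) concerns only the merging of two equal pieces. Condition (b) extends it to unequal ones.

**Lemma 4.1.** *If $(\lambda,W)$ is a certificate, then every deletion schedule on an interval of length $L$ has charge at least $\lambda L-W(L)$.*

*Proof.* We first show that
$$P_u(y)+P_u(z)-P_u(y+z)\le u\qquad\text{for all }u,y,z\ge0.\tag{5}$$
Assume $y\le z$. By convexity, $P_u(z)-P_u(y+z)$ is nonincreasing in $z$ on $[L_u,\infty)$. So if $z>L_u$, we may replace $z$ by $\max\{y,L_u\}$ without decreasing the left side. Now either $y=z$, or both lie in $[0,L_u]$. In the second case, concavity lets us replace both by their average. Thus (5) follows from (c).

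We prove the lemma by induction on the number of points. With no points, the charge is $M(0)L^r$, and (a) applies. Otherwise take a point with the largest lifetime $u$. It splits the schedule into two schedules, on intervals of lengths $y$ and $z$, with charges $C_1$ and $C_2$. Before age $u$ the pieces are those of the two smaller schedules. From age $u$ on, there is one piece of length $L$ in place of two pieces of lengths $y$ and $z$. The charge is therefore
$$C_1+C_2+u+M(u)(L^r-y^r-z^r).$$
By induction, this is at least
$$\lambda L-W(L)+u-\big(P_u(y)+P_u(z)-P_u(L)\big),$$
and (5) completes the proof. ∎

Next we apply the lemma to one block. Let $\beta,U>0$ and the integer $n\ge1$ be arbitrary. For $i\ge1$ put
$$R_i=2^{i/n},\qquad E_i=(2^{(i-1)/n},R_i),\qquad L=\frac{1-2^{-1/n}}{\beta},$$
so that $E_i$ has length $\beta R_iL$.

**Corollary 4.2.** *Let $(\lambda,W)$ be a certificate for $m$, with $r=p+1$. Every deterministic algorithm satisfies, with $T=2^uR_i$,*
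$$\int_0^U\left(|S(T)\cap E_i|+\frac{r\,m(u)}{(\beta R_i)^r}\int_{E_i}d(x,T)^p\,dx\right)du\ \ge\ \lambda L-W(L)-M(U)L^r.\tag{6}$$

*Proof.* Measure lengths in units of $\beta R_i$. Give each point of $S(R_i)\cap E_i$ a lifetime equal to the value of $u$ at which it is discarded, or $U$ if it has not been discarded by then. By (1), no other point of $E_i$ is stored after time $R_i$.

The sum of the lifetimes is the integral of the first term in (6). By Property 1, for $u<U$ the second term is at least $m(u)\sum_j\ell_j(u)^r$. The ages $u\ge U$ contribute $M(U)L^r$ to the charge. Now apply Lemma 4.1. ∎

### 4.2 The optimal weight

The algorithm of Section 3 merges two pieces of normalized length $a(u)$ at age $u$. We choose the weight that makes this timing optimal:
$$m(u)=\frac{1}{(2^r-2)\,a(u)^r}.$$
Direct integration gives $\int_j^{j+1}m=2^{-(j+1)r}/p$ for integers $j\ge0$. Hence
$$M(j)=c\,2^{-jr},\qquad\text{where }c=\frac1{p(2^r-1)}.$$
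Let $\lambda=r/p$, and define
$$w_j(L)=j+\lambda\,2^{-j}L-M(j)L^r .$$
Put $K_0=[0,2]$ and $K_j=[2^j,2^{j+1}]$ for $j\ge1$. Let $W=w_j$ on $K_j$.

**Proposition 4.3.** *The function $W$ is well defined, $(\lambda,W)$ is a certificate for $m$, and $W(L)\le\log_2(1+L)+2\lambda$.*

*Proof.* With $t=L/2^{j+1}$ we have
$$w_{j+1}(L)-w_j(L)=\frac{t^r-rt+r-1}{p}.$$
This is nonnegative, and it vanishes together with its derivative at $t=1$. So $W$ is well defined and continuously differentiable, and $W\ge w_0$. The last inequality is (a). The upper bound on $W$ is immediate from its definition.

On $K_j$, the function $P_u$ is an affine function plus $(M(u)-M(j))L^r$. It is concave there if $j\le u$, and convex if $j>u$. Since $P_u$ is continuously differentiable, (b) holds with $L_u=2^{\lfloor u\rfloor+1}$.

For (c), first let $y\ge1$. Write $y=2^jt$ with an integer $j\ge0$ and $1\le t<2$, so that $y=a(v)$ for $v=j+t-1$. Then
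$$(2^r-2)M(v)=2^{-jr}\Big((2^r-2)c-\frac{1-t^{-p}}p\Big).$$
Since $1/p=(2^r-1)c$, this gives $(2^r-2)M(v)y^r=t/p-ct^r$. Also $W(2y)=W(y)+1$. Consequently,
$$2W(y)-W(2y)=j-1+\lambda t-ct^r=v+(2^r-2)M(v)y^r,$$
and so
$$2P_u(y)-P_u(2y)=v+(2^r-2)\big(M(v)-M(u)\big)y^r=v+\int_v^u\Big(\frac{a(v)}{a(s)}\Big)^rds .$$
The integrand is at most $1$ for $s\ge v$ and at least $1$ for $s\le v$. The right side is thus at most $u$, whichever of $u$ and $v$ is larger.

For $y\le1$ we have $2P_u(y)-P_u(2y)=(2^r-2)(M(0)-M(u))y^r$. This is largest at $y=1$, which has already been covered. ∎

### 4.3 Asymptotic lower bound of $Q_p$

**Theorem 4.4.** *For every fixed $p>0$, we have $q_{k,p}\ge Q_p-O(\sqrt{\log k/k})$.*

*Proof.* Consider a randomized algorithm that is $q$-efficient in $L^p$. Put $b=q/(k+1)$ and $\beta=b\ln2/Q_p$. Take expectations in (6), using the certificate of Proposition 4.3. By Property 2, the second term contributes at most
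$$rL\Big(\frac b\beta\Big)^p\int_0^\infty2^{pu}m(u)\,du=rL\cdot\frac1{prJ}\cdot J=\frac Lp .$$
Since $\lambda-1/p=1$, we get
$$\mathbb E\int_0^U|S(2^uR_i)\cap E_i|\,du\ge L-W(L)-M(U)L^r .$$

Sum this over $i=1,\dots,I$, using $\log_2T$ as the variable of integration. All the ranges of integration lie in $[0,I/n+U]$, and the blocks are disjoint. The left sides therefore add up to at most $k(I/n+U)$. Divide by $I$, let $I\to\infty$, and then let $U\to\infty$. This gives
$$\frac kn\ge L-W(L)\ge L-\log_2(1+L)-2\lambda .$$
It follows that $L=O(k)$, and hence that $nL\le k+O(n\log k)$. On the other hand, the definitions of $L$ and $\beta$ give $nL=(1-O(1/n))Q_p/b$. Taking $n=\lceil\sqrt{k/\ln k}\rceil$ yields
$$q\ge bk\ge Q_p-O\big(\sqrt{\log k/k}\big).\qquad∎$$

Theorems 3.1 and 4.4 together prove (2).

*Remark.* The proof uses the memory bound only through $\mathbb E|S(T)|\le k$. Allowing $k$ checkpoints in expectation, instead of in every run, does not improve the constant.

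## 5 Other Ways to Choose the Target

### 5.1 A target that depends on the snapshot

Suppose that $T$ is fixed in advance, but the target is chosen after $S(T)$ is revealed. The relevant cost is then $\mathbb E\,D(T)$. The lower bound of [2] shows that each run has bad times, but these times could differ between runs. We need an inequality that can be averaged over time. Write $t_+=\max\{t,0\}$.

**Lemma 5.1.** *For every deterministic $k$-checkpoint algorithm and every $\gamma>0$, the function*
$$\phi_\gamma(x)=\Big(\frac2{\max\{\gamma,D(x)\}}-\frac1\gamma\Big)_+$$
*satisfies $\int_0^\infty\phi_\gamma(x)\,dx\le k+2$.*

*Proof.* By scaling, assume $\gamma=1$. The function $D$ is nondecreasing by (1), is right-continuous, and satisfies $x/(k+1)\le D(x)\le x$. Put $D(0)=0$, $G=\max\{1,D\}$ and $\phi=\phi_1$. Then $\phi$ is nonincreasing and $\phi(0)=1$.

For $1\le s\le2$, let $\tau(s)=\sup\{T:D(T)\le s\}$, and let $S_s$ be the snapshot just before time $\tau(s)$. It cuts $[0,\tau(s)]$ into subintervals of length at most $s$. Write $y_0=0$, and let $y_1<\dots<y_l$ be the points of $S_2$.

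Fix $1\le i\le l$, and put $\ell_i=y_i-y_{i-1}\le2$ and $G_i=G(y_i)\le2$. For $G_i<s\le2$, right-continuity gives $y_i<\tau(s)$, so $y_i\in S_s$ by (1). If also $s<\ell_i$, then $S_s$ has another point in $(y_{i-1},y_i)$. Therefore
$$\int_1^2|S_s\cap(y_{i-1},y_i]|\,ds\ge2-G_i+(\ell_i-G_i)_+\ge\ell_i\,\phi(y_i).$$
The last step uses $2-G_i=G_i\phi(y_i)$ and $0\le\phi\le1$. Summing over $i$ gives $\sum_i\ell_i\phi(y_i)\le k$.

Finally, $\phi$ vanishes beyond $\tau(2)\le y_l+2$. By monotonicity,
$$\int_0^\infty\phi\le\sum_i\ell_i\phi(y_{i-1})+2\phi(y_l)\le k+2\sum_i\big(\phi(y_{i-1})-\phi(y_i)\big)+2\phi(y_l)=k+2.\qquad∎$$

**Theorem 5.2.** *If a randomized $k$-checkpoint algorithm satisfies $\mathbb E\,D(T)\le qT/(k+1)$ for all $T\ge1$, then $q\ge\frac{k+1}{k+2}\ln4$.*

*Proof.* Let $2k+2\le x\le X$, and write $D=D(x)$. Then $2\le D\le X$, and
$$\int_1^X\phi_\gamma(x)\frac{d\gamma}\gamma=\int_{D/2}^D\Big(\frac2D-\frac1\gamma\Big)\frac{d\gamma}\gamma+\int_D^X\frac{d\gamma}{\gamma^2}=\frac{\ln4}D-\frac1X .$$
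Integrating over $x$ and applying Lemma 5.1, we find that every run satisfies
$$\ln4\int_{2k+2}^X\frac{dx}{D(x)}\le(k+2)\ln X+1 .$$
Jensen's inequality gives $\mathbb E[1/D(x)]\ge(k+1)/(qx)$. Take expectations, divide by $\ln X$, and let $X\to\infty$. ∎

The bound is asymptotically tight, since $q_k\to\ln4$ by [2].

### 5.2 A uniformly random target

Let $q_k^{\mathrm{avg}}$ be the infimum of the $q$ for which some randomized $k$-checkpoint algorithm satisfies
$$\mathbb E\,\frac1T\int_0^Td(x,T)\,dx\le\frac{qT}{k+1}\qquad\text{for all }T\ge1.\tag{7}$$
Let $\alpha$ be the larger root of $\alpha^2+2=4\ln(2\alpha)$. A sign check gives $1.70<\alpha<1.71$. Put $\kappa=(\alpha+2/\alpha)/4$.

**Theorem 5.3.** *As $k\to\infty$, we have $q_k^{\mathrm{avg}}\to\kappa^2\approx0.5177$. Deterministic algorithms attain the same limit.*

*Proof.* For the lower bound, take $p=1$, $r=2$ and $m(u)=4^{-u}/2$. Then $M(u)=c\,4^{-u}$, where now $c=1/(4\ln2)$. Set $\lambda=c(2\alpha+4/\alpha)=2\kappa/\ln2$, and define
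$$w(L)=\lambda L-cL^2,\qquad\tilde w(L)=c\,(4\ln(2L)+2).$$
The difference $\Delta=\tilde w-w$ satisfies
$$\Delta(\alpha)=0,\qquad\Delta'(L)=\frac{2c}{L}(L-\alpha)\Big(L-\frac2\alpha\Big),\qquad\Delta(1)=c\Big(3+4\ln2-2\alpha-\frac4\alpha\Big)>0.$$
The last inequality holds because $2\alpha+4/\alpha<5.76$ and $3+4\ln2>5.77$. Hence $\Delta\ge0$ on $[1,\infty)$.

Let $W=w$ on $[0,\alpha]$ and $W=\tilde w$ on $[\alpha,\infty)$. Then $W$ is continuously differentiable, $W\ge w$ everywhere, and $W\le\tilde w$ on $[1,\infty)$. We check that $(\lambda,W)$ is a certificate.

- Condition (a) is the inequality $W\ge w$.
- On $(0,\alpha)$ we have $P_u''=2(M(u)-c)\le0$. On $(\alpha,\infty)$ we have $P_u''=2M(u)-4c/L^2$, which is increasing and eventually positive. This gives (b).
- Condition (c) reads $2W(y)-W(2y)\le u+2ct$, where $t=y^24^{-u}$. For $y\ge1$, the left side is at most $2\tilde w(y)-\tilde w(2y)=u+2c(1+\ln t)\le u+2ct$. For $y\le1$, it is at most $2w(y)-w(2y)=2cy^2$, and $2cy^2(1-4^{-u})\le u$.

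Now assume (7), and put $b=q/(k+1)$. The coefficient of the inner integral in (6) equals $(\beta T)^{-2}$. At any given $T$, the expected integrands for all the blocks thus add up to at most $k+b/\beta^2$. Summing and passing to the limit as in Theorem 4.4 gives
$$k+\frac b{\beta^2}\ge n\big(\lambda L-W(L)\big).$$
For $\beta=\kappa/k$ and $n=\lceil\sqrt k\rceil$, the right side is $2k-o(k)$. Hence $bk\ge\kappa^2-o(1)$.

For the upper bound, fix $\varepsilon>0$, and take $n=\lceil\sqrt k\rceil$ and $\beta=(1+\varepsilon)\kappa/k$. Use the blocks and the storage rule of Section 3.1 with three changes. Every phase is $\theta=\log_2\alpha$. The grid of block $B_i$ is $\beta A_i\alpha\,2^{j_i}\mathbb Z$. A block retires when $A_{i+1}\le T/k$. This algorithm is deterministic.

The function $2^{-j(u,\theta)}/\alpha$ is nonincreasing, is at most $1$, and has integral $(1+\theta)/\alpha=\kappa/\ln2$. The ages of the blocks are spaced $1/n$ apart, so for large $k$,
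$$|S(T)|\le\frac{2^{1/n}-1}\beta\Big(1+\frac{n\kappa}{\ln2}\Big)+O(n\log k)=\frac{(1+o(1))k}{1+\varepsilon}\le k .$$

The retired blocks contribute at most $(T/k)^2$ to $\int_0^Td(x,T)\,dx$. An active block contributes at most its length times half its spacing, which is
$$\tfrac12(2^{1/n}-1)\,\alpha\beta T^2\,4^{-u_i}2^{j_i}.$$
The function $4^{-u}2^{j(u,\theta)}$ has bounded variation on $[0,\infty)$, and its integral is
$$\frac1{\ln4}\Big(1+\sum_{l\ge0}2^l\,4^{-\theta-l}\Big)=\frac{1+2/\alpha^2}{\ln4}.$$
Comparing the sum over blocks with this integral gives, uniformly in $T\ge1$,
$$\frac1T\int_0^Td(x,T)\,dx\le(1+o(1))\,\kappa\beta T=(1+\varepsilon+o(1))\,\frac{\kappa^2T}k .$$
Since $\varepsilon$ was arbitrary, the theorem follows. ∎

*Remark.* As $\kappa^2<Q_1$, averaging over a uniform target cannot prove Theorem 4.4 for $p=1$. A nonuniform measure on targets, such as the one in Section 4.2, is necessary.

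## 6 Concluding Remarks and Open Problems

Against an oblivious adversary, randomization replaces the constant $\ln4$ by $Q_p$, and in particular by $1/\int_2^4dt/\ln t$ for the expected cost. The asymptotic gain disappears when the target may depend on the snapshot.

Our matching bounds are asymptotic, and they do not determine $q_{k,p}$ for any small $k$. It would be interesting to find randomized counterparts of the exact values obtained in [2] for $k\le10$. The error terms in Theorems 3.1 and 4.4 do not match, so the rate of convergence is also open. Finally, our algorithm attains $Q_1$ with worst-case efficiency at most $4/e+o(1)$. What is the best expected cost if every run must be $q$-efficient, for a given $q$ between $\ln4$ and $4/e$?

## References

[1] L. Ahlroth, O. Pottonen and A. Schumacher. Approximately uniform online checkpointing with bounded memory. *Algorithmica* 67, 2013.

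[2] A. Bar-On, I. Dinur, O. Dunkelman, R. Hod, N. Keller, E. Ronen and A. Shamir. Tight bounds on online checkpointing algorithms. *ACM Transactions on Algorithms* 16, 2020. Also ICALP 2018 and arXiv:1704.02659.

[3] M. Bern, D. H. Greene, A. Raghunathan and M. Sudan. On-line algorithms for locating checkpoints. *Algorithmica* 11, 1994.

[4] K. Bringmann, B. Doerr, A. Neumann and J. Sliacan. Online checkpointing with improved worst-case guarantees. *INFORMS Journal on Computing* 27, 2015. Also ICALP 2013 and arXiv:1302.4216.

[5] M.-Y. Kao, J. H. Reif and S. R. Tate. Searching in an unknown environment: An optimal randomized algorithm for the cow-path problem. *Information and Computation* 131, 1996.

[6] A. C.-C. Yao. Probabilistic computations: Toward a unified measure of complexity. FOCS 1977.
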